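# Optimal Finite Approximation for Universal Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much simulation is needed to approximate, with a guarantee, the semantics of a probabilistic program with unbounded loops and conditioning. Our starting point is the finite approximation theorem of Boreale and Collodi, which bounds this semantics by exact expectations over traces of a fixed length. We first narrow their interval to the best possible one. We then prove a finite-sample version of optimal cost. A single algorithm, told nothing about running times or the normalizing constant, certifies accuracy $\varepsilon$ with confidence $1-\delta$, at a cost that is an explicit function of the program's termination profile. For every profile, this cost is optimal among all sampling algorithms, up to universal constants in cost and accuracy. For loops that terminate like a fair random walk, it is of order $\varepsilon^{-2}\log^2(1/\varepsilon)$, against $\varepsilon^{-4}$ for a fixed-horizon particle filter. Finally, for each individual program whose running time has a finite moment of order $1/2$, we identify the optimal asymptotic cost exactly, leading constant included.

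## 1 Introduction

A probabilistic program describes a statistical model by sampling and conditioning, and inference asks for expectations under the resulting posterior. In a universal language these expectations range over executions of unbounded length, of which an algorithm sees only a finite part. We study which part it should simulate, and how large that part must be.

Boreale and Collodi [4, 5] connect infinite and finite executions for *Probabilistic Program Graphs* (PPGs). Their finite approximation theorem applies to a class of functions $0\le f\le M$ and gives

$$\beta_L\;\le\;[\![S]\!]f\;\le\;\beta_L\,\alpha_t+M(\alpha_t-1).\tag{1}$$

Here $\beta_L$ and $\alpha_t\ge1$ are ratios of expectations over traces of length $t$. The bounds converge if the program terminates almost surely. For fixed $t$, their vectorized particle filter VPF estimates the bounds consistently as the number of particles grows.

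These results do not say how to certify an answer from a finite simulation, or whether traces of one fixed length are a good use of the budget. In the present work we settle both questions. After some preliminaries (Sections 2 and 3), we put (1) in its sharp form (Section 4). We then let the length of the simulated traces vary, following a schedule learned from the program, and prove that the resulting cost is optimal (Section 5). This optimality is relative to all programs that terminate and lose weight at the same rates. A second algorithm is asymptotically optimal program by program (Section 6). Section 7 concludes, and proofs are collected in Appendix A.

**Main contributions**

1. Sharp finite approximation bounds for every bounded measurable $f$, with a necessary and sufficient condition for convergence (Theorem 1). This step is elementary.
2. A finite-sample finite approximation theorem, with matching upper and lower bounds on the number of simulated transitions (Theorem 2). This is the main result. It assumes nothing about termination, moments or mixing.
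3. The exact asymptotic cost of certified inference for an individual program (Theorem 3). Continuous stores and infinite expected running time are allowed.

**Related work** For discrete programs, the residual mass bounds of Zaiser, Murawski and Ong [20, Th. 3.4] have the form (1). Their convergence condition is the discrete counterpart of the one in Theorem 1. Static analyses such as [2, 18] and the geometric bounds of [20] inspect the code of the sampling instructions, so our lower bounds do not apply to them. On the sampling side, [3] gives guarantees for truncated rejection sampling, and [13] proves consistency of Sequential Monte Carlo. Statistical model checking of infinite Markov chains is studied in [1]. To our knowledge, the optimal simulation cost had not been determined in this setting.

Random truncation with reweighting, known as Russian roulette, is classical. Rhee and Glynn [16] optimize the truncation law within a family of unbiased estimators, and [21] does so adaptively. Lemma 1 is a closed-form approximate solution of an optimization problem of that kind. The three regimes of Corollary 1 resemble those of multilevel Monte Carlo [8]. Our pilot phase uses the stopping rule of Dagum, Karp, Luby and Ross [7], whose optimality theory charges one unit per sample. What Theorem 2 adds is a certified algorithm that adapts to every running-time law with no logarithmic loss, together with a lower bound against *all* algorithms.

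The closest precedent for Theorem 3 is due to Webber, Aristoff and Simpson [19]. For geometrically ergodic chains, they show that a squared mean of one-step standard deviations is the best variance among weighted ensemble schemes. Their near-optimal scheme is built from the unknown value function. Related allocations and instance-dependent bounds appear in finite-state policy evaluation [12, 15]. In Theorem 3 the competitors are arbitrary, the value function is not supplied, and no ergodicity is assumed. Its proof borrows the doubly robust estimator of [9] and a version of the performance difference identity of [10].

## 2 Preliminaries on probability

Besides the inequalities of Chebyshev, Chernoff and Hoeffding, we use two known facts.

**Empirical Bernstein inequality** ([14, Th. 4], applied to both tails). Let $\xi_1,\dots,\xi_N$, $N\ge2$, be i.i.d. with values in an interval of length $A$. Let $\bar\xi$ be their mean and $\tilde v$ their unbiased sample variance. With probability at least $1-\delta/2$,

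$$|\bar\xi-\mathrm E\xi_1|\le\sqrt{\frac{2\tilde v\ln(8/\delta)}N}+\frac{7A\ln(8/\delta)}{3(N-1)}.\tag{2}$$

**Change of measure** (the standard argument, as in [11]). Suppose a randomized procedure makes $B$ adaptive queries. Suppose that, for every query, the Kullback–Leibler divergence $\mathrm{KL}$ between the laws of the reply under $P$ and under $P'$ is at most $\beta$. By the chain rule and data processing, every event $E$ determined by the replies and the internal randomness satisfies

$$B\beta\ \ge\ P(E)\ln\frac1{P'(E)}-\ln2.\tag{3}$$

For Bernoulli laws with parameters $p,p'$, one has $\mathrm{KL}\le(p-p')^2/(p'(1-p'))$.

## 3 Probabilistic programs and trace semantics

**Probabilistic Program Graphs** We follow [4]. A PPG has a finite set $\mathcal P$ of checkpoints, a store in $\overline{\mathbb R}^m$, and finitely many edges $(S,\varphi,\zeta,S')$. The guard $\varphi$ is a measurable predicate on stores, and the *parametric measure* $\zeta$ is a Markov kernel on stores. In each state $(v,S)\in\Omega:=\overline{\mathbb R}^m\times\mathcal P$, exactly one outgoing guard holds. The next state is then $(v',S')$ with $v'\sim\zeta(v)$. This defines a Markov kernel $\kappa$ on $\Omega$.

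States carry a measurable score $\mathrm{sc}:\Omega\to[0,1]$. The states in $\mathsf T:=\overline{\mathbb R}^m\times\{\mathsf{nil}\}$ are called terminated. They are absorbing and have score 1.

**Trace semantics** Let $[S]$ denote expectation over the traces $(\omega_1,\omega_2,\dots)$ of the chain with kernel $\kappa$ and $\omega_1=(0,S)$. Put $\mathrm w_t:=\prod_{j\le t}\mathrm{sc}(\omega_j)$, $\mathrm w:=\lim_t\mathrm w_t$ and $Z:=[S]\mathrm w$. We always assume $Z>0$, which is the condition for the semantics

$$\theta:=[\![S]\!]f:=\frac{[S](f\,\mathrm w)}Z$$

to be defined. We call $f$ the *lifting* of a function $h$ on $\mathsf T$ if $f$ returns the value of $h$ at the first terminated state, and 0 if there is none. Define

$$a_t:=[S]\,\mathrm w_t1_{\omega_t\in\mathsf T},\qquad \ell_t:=[S]\,\mathrm w_t1_{\omega_t\notin\mathsf T},\qquad b_t:=[S]\,f\,\mathrm w_t1_{\omega_t\in\mathsf T}.$$

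A trace with $\omega_t\in\mathsf T$ is almost surely constant from time $t$ on. So all three are expectations over traces of length $t$, for any measurable $f\ge0$. In (1), $\beta_L=b_t/(a_t+\ell_t)$ and $\alpha_t=(a_t+\ell_t)/a_t$.

**Definition 1 (profile).** The *profile* of a program is the sequence $(a_t,\ell_t)_{t\ge1}$. It determines $Z=\lim_t(a_t+\ell_t)$, as well as

$$p_t:=\frac{a_t-a_{t-1}}Z,\qquad \bar p_t:=1-\frac{a_t}Z,\qquad L_t:=\sum_{1\le j<t}\ell_j .$$

**Runs** It helps to read scores as survival probabilities. A *run* is a trace $X_1,X_2,\dots$ that is *killed* on arrival at $X_j$ with probability $1-\mathrm{sc}(X_j)$. It *stops* at the first time $\tau\le\infty$ at which it is killed or terminated. It is *live* at the times $j<\tau$, *accepted* if it stops by terminating, and *surviving* if it is never killed. Then

$$\ell_t=P(\tau>t),\quad a_t=P(\text{accepted},\,\tau\le t),\quad Z=P(\text{surviving}),\quad\theta=\mathrm E[f\mid\text{surviving}].$$

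Also, $\bar p_t=P(\tau>t\mid\text{surviving})\le\ell_t/Z$, and $L_t$ is the expected number of transitions of a run cut at time $t$.

## 4 Sharp finite approximation

The upper bound in (1) counts the live traces in the numerator and discards them in the denominator. Treating them in the same way in both places gives the best possible interval.

**Theorem 1 (sharp bounds).** Let $f$ be measurable with $0\le f\le M$, where $0<M<\infty$. For every $t\ge1$,

$$\frac{b_t}{a_t+\ell_t}\ \le\ [\![S]\!]f\ \le\ \frac{b_t+M\ell_t}{a_t+\ell_t}.\tag{4}$$

Every point of this interval is attained by some program and some function with values in $[0,M]$ that have the same $a_j,\ell_j,b_j$ for $j\le t$. The width tends to 0 if and only if $\ell_t\to0$, that is, if and only if the nonterminating traces have total weight zero.

The new upper bound equals $\beta_L+M(1-1/\alpha_t)$. The interval (1) is wider than (4) by the factor $\alpha_t(1+\beta_L/M)$, which can be arbitrarily large.

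**Example 1.** The running example of [4] tosses a fair coin $c$. If $c=1$, it tosses a fair coin $d$ and observes $d=1$. It returns $c$, so $\theta=1/3$. At $t=3$ we have $a_3=1/2$, $\ell_3=1/4$ and $b_3=0$. The upper bound in (1) is $1/2$, while the one in (4) is already exact.

## 5 Finite approximation at optimal cost

The expectations in (4) have to be estimated. We now count the transitions that this takes.

**Sound algorithms** An *instance* is a program together with a measurable $f$ with values in $[0,1]$. From now on we assume that $\mathrm{sc}(\omega_1)=1$ and $\omega_2\notin\mathsf T$. This can be arranged by prefixing dummy checkpoints, and it gives $\ell_1=1$ and $a_2=0$.

An algorithm is given $\varepsilon$, $\delta$, the graph, the guards, the scores and $f$. It accesses the parametric measures through *calls*: it chooses any state $x$ and receives a fresh sample from $\kappa(x)$. All other computation is free. The model includes rejection sampling, VPF, and every scheme for cloning, pausing or resampling particles.

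**Definition 2 (soundness and cost).** An algorithm is *sound* if, on every instance, the probability that it returns a value $\hat\theta$ with $|\hat\theta-\theta|>\varepsilon$ is at most $\delta$. Its *cost* on an instance, $\mathrm{cost}(\varepsilon,\delta)$, is the least $B$ such that it returns within $B$ calls with probability at least $1-\delta$. The cost is infinite if no such $B$ exists.

The following quantity will turn out to be the optimal cost. It depends only on the profile.

**Definition 3 (complexity of a profile).** For $0<\varepsilon<1$, let $t_\varepsilon:=\min\{t:\ell_t\le\varepsilon Z\}$ and

$$\Lambda(t,\varepsilon):=\sum_{j<t}\ell_j\Big(\frac\varepsilon{L_t}+\sum_{j<i\le t}\frac{p_i}{L_i}\Big)^{1/2},\qquad\Gamma(\varepsilon):=\frac{\Lambda(t_\varepsilon,\varepsilon)^2}{\varepsilon^2Z}.$$

If $t_\varepsilon=\infty$, we let $\Gamma(\varepsilon):=\infty$.

**Schedules** Long traces are expensive and may carry little posterior mass, so only some runs should be continued. A *schedule* with horizon $t$ is a sequence $1=q_1\ge\dots\ge q_{t-1}>0$. A run *under* $q$ draws one uniform $U\in[0,1]$, and performs its transition from time $j$ only if $j<t$ and $U\le q_j$. A run seen to be accepted receives the weight $1/q_{\tau-1}$.

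Take $x_1,\dots,x_{t-1}>0$ and $y_1\ge\dots\ge y_{t-1}>0$. With the conventions $y_t:=0$ and $1/q_0:=0$, put

$$C_x(q):=\sum_{j<t}x_jq_j,\qquad Q_y(q):=\sum_{j<t}\frac{y_j-y_{j+1}}{q_j}=\sum_{j<t}y_j\Big(\frac1{q_j}-\frac1{q_{j-1}}\Big).\tag{5}$$

When $x$ is the live mass and $y$ the posterior tail, these measure the cost and the second moment of one run.

**Lemma 1 (near-optimal schedule).** Let $g_j:=\sum_{j<i\le t}\frac{y_{i-1}-y_i}{x_1+\dots+x_{i-1}}$ and $\Lambda_{x,y}:=\sum_{j<t}x_j\sqrt{g_j}$. Every schedule satisfies $C_x(q)Q_y(q)\ge\Lambda_{x,y}^2$. The schedule $q_j=\sqrt{g_j/g_1}$ satisfies $C_x(q)Q_y(q)\le2\Lambda_{x,y}^2$.

**The algorithm** The profile is unknown, so we estimate it first. The procedure $\mathrm{Pilot}(r)$ simulates independent runs one after another, each until it stops, until $r$ of them have been accepted. If it halts after $n$ runs, it returns:

- the estimate $\hat Z:=r/n$ and the largest stopping time $\hat t$;
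- the fractions $\hat\ell_j$ of all $n$ runs with $\tau>j$;
- the fractions $\tilde p_j$ of the accepted runs with $\tau>j$;
- the mean $\vartheta$ of $f$ over the accepted runs.

> **Algorithm 1.** Let $\lambda:=400$ and $K:=4\lceil6\ln(1/\delta)\rceil$. Execute $K$ independent copies of the following steps, giving them one call each in turn. Return a median of the first $3K/4$ results.
>
> 1. Run $\mathrm{Pilot}(r)$ with $r:=\lceil48\lambda/\varepsilon\rceil$.
> 2. Put $\hat y_j:=\tilde p_j+\varepsilon$ for $j<\hat t$. Let $q$ be the schedule of Lemma 1 for $(\hat\ell,\hat y)$ with horizon $\hat t$.
> 3. Simulate $N:=\lceil12800\,\lambda\,Q_{\hat y}(q)/(\varepsilon^2\hat Z)\rceil$ fresh runs under $q$.
> 4. Output the weighted mean of $f$ over the runs seen to be accepted, or 0 if there are none.

We have made no attempt to optimize the numerical constants.

**Theorem 2 (optimal finite approximation).** There are universal constants $c,c'$ such that the following hold for $0<\varepsilon\le1/100$ and $0<\delta\le1/10$.

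(a) Algorithm 1 is sound, and on every instance
$$\mathrm{cost}(\varepsilon,\delta)\le c\,\Gamma(\varepsilon/c')\ln(1/\delta).$$

(b) For every instance there is one with the same profile, not depending on $\varepsilon$ or $\delta$, on which every sound algorithm has
$$\mathrm{cost}(\varepsilon,\delta)\ge\tfrac1{12}\,\Gamma(50\varepsilon)\ln(1/\delta).$$
This instance has a single loop, 0/1 scores and a Boolean output.

The instance in (b) is fixed before the algorithm is chosen. The bound therefore holds even for a sound algorithm designed with that instance in mind.

**Corollary 1 (polynomial tails).** Suppose $\ell_t\asymp\bar p_t\asymp t^{-\nu}$ with $0<\nu<1$. As $\varepsilon\to0$,

$$\Gamma(\varepsilon)\asymp\begin{cases}\varepsilon^{-2}&\text{if }\nu>1/2,\\ \varepsilon^{-2}\ln^2(1/\varepsilon)&\text{if }\nu=1/2,\\ \varepsilon^{-1/\nu}&\text{if }\nu<1/2.\end{cases}$$

**Example 2.** For such a program, (1) and (4) reach width $\varepsilon$ at $t\asymp\varepsilon^{-1/\nu}$. With the usual $\varepsilon^{-2}$ particles, VPF performs on the order of $\varepsilon^{-2-1/\nu}$ particle updates. Independent runs that are dropped as soon as they stop still need $\varepsilon^{-2}L_t\asymp\varepsilon^{-1-1/\nu}$ calls. A fair $\pm1$ walk started at 1 and stopped at 0 has $\nu=1/2$. For its profile these two costs are $\varepsilon^{-4}$ and $\varepsilon^{-3}$, while the optimal cost is $\varepsilon^{-2}\ln^2(1/\varepsilon)$.

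## 6 The exact cost of a single program

A given program may be much easier than the hardest one with its profile, which is why resampling helps in practice. We now measure this gain. Throughout the section, $f$ is the lifting of some $h:\mathsf T\to[0,1]$.

**Definition 4 (total deviation).** Let $\mathrm E_x$ refer to traces with $\omega_1=x$. Define

$$V(x):=\mathrm E_x\Big[(f-\theta)\prod_{j\ge2}\mathrm{sc}(\omega_j)\Big],\qquad\sigma(x)^2:=\mathrm{Var}_{\kappa(x)}(\mathrm{sc}\cdot V),\qquad\Sigma:=\frac1Z\sum_{j\ge1}[S]\,\mathrm w_j\,\sigma(\omega_j).$$

We have $|V|\le1$, $V=\kappa(\mathrm{sc}\cdot V)$ and $V(0,S)=0$. On $\mathsf T$, $V=h-\theta$ and $\sigma=0$. Intuitively, $\sigma(x)$ measures how much the transition out of $x$ matters to the answer. Calls should be spent in proportion to it, and the next algorithm searches for such an allocation.

**Designs** Consider the countable algebra generated by the sets $I_1\times\dots\times I_m\times\{S'\}$, where the $I_i$ are intervals with endpoints in $\mathbb Q\cup\{\pm\infty\}$. A *step function* takes finitely many rational values, each on a set of this algebra.

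A *design* $d=(H,k,W,J)$ consists of integers $H\ge2$ and $k\ge1$, and step functions $W:\Omega\to[-1,1]$ and $J:\Omega\to\{1,2,\dots\}$. Here $W$ is a guess for $V$, and $J(x)$ is the number of successors to draw from $x$. Fix an enumeration of all designs.

Let $\vartheta\in[0,1]$ and $t\ge H$. Put $R:=(f-\vartheta)1_{\text{accepted}}$. Let $W^\circ$ equal $\mathrm{sc}\cdot W$ outside $\mathsf T$ and $h-\vartheta$ on $\mathsf T$. A *replicate* $\xi(d,\vartheta,t)$ is the sum of two independent parts.

- *Head.* Simulate a run up to time $H$. For each $j<\min(H,\tau)$, let $\bar W_j$ be the mean of $W^\circ$ over $J(X_j)$ fresh successors of $X_j$. The head is
$$W(X_1)+\sum_{j<\min(H,\tau)}\big(\bar W_j-W(X_j)\big).$$
- *Tail.* Simulate $k$ runs under the schedule $q_j=j^{-1/2}$ with horizon $t$. The tail is the mean over these runs of
$$1_{\tau>H}\Big(R\,1_{\tau\le t}\frac{1_{U\le q_{\tau-1}}}{q_{\tau-1}}-W(X_H)\frac{1_{U\le q_{H-1}}}{q_{H-1}}\Big).$$

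A replicate lies in an interval of length $A:=4(H+\sqrt t)$.

> **Algorithm 2.**
>
> 1. Run $\mathrm{Pilot}(r)$ with $r:=\lceil8/(\delta^2\varepsilon)\rceil$. Put $e:=(1-3\delta)\varepsilon\hat Z$. All replicates below use the pilot's $\vartheta$ and $t:=\max(\hat t,H)$.
> 2. For each of the first $\lceil1/\delta\rceil$ designs, draw $\lceil1/\varepsilon\rceil$ replicates. Record their sample variance $\hat v_d$ and their mean number of calls $\hat c_d$.
> 3. Choose $d$ minimizing $(\hat v_d+\delta)\hat c_d$. Draw $N:=\lceil2(\hat v_d+\delta)\ln(8/\delta)/e^2\rceil$ fresh replicates.
> 4. If the right-hand side of (2) for these replicates is at most $e$, return $\vartheta+\bar\xi/\hat Z$. Otherwise run Algorithm 1 with parameters $\varepsilon$ and $\delta/5$.

**Theorem 3 (exact cost).** Consider instances with lifted $f$, and $\varepsilon,\delta$ as in Theorem 2.

(a) On every instance, every sound algorithm satisfies
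$$\liminf_{\delta\to0}\,\liminf_{\varepsilon\to0}\ \frac{\varepsilon^2\,\mathrm{cost}(\varepsilon,\delta)}{\ln(1/\delta)}\ \ge\ 2\Sigma^2.$$

(b) Algorithm 2 is sound. On every instance with $\mathrm E\sqrt\tau<\infty$, we have $\Sigma<\infty$, and Algorithm 2 satisfies
$$\limsup_{\delta\to0}\,\limsup_{\varepsilon\to0}\ \frac{\varepsilon^2\,\mathrm{cost}(\varepsilon,\delta)}{\ln(1/\delta)}\ \le\ 2\Sigma^2.$$

The exponent $1/2$ in the moment condition cannot be lowered. By Theorem 2(b) and Corollary 1, there is a program with all smaller moments finite on which no sound algorithm has cost $O(\varepsilon^{-2})$.

**Example 3.** In Example 1, $\sigma=1/3$ before each of the two tosses, and these states have weights $1$ and $1/2$. Since $Z=3/4$, we get $\Sigma=2/3$. The optimal cost is asymptotically $\frac89\varepsilon^{-2}\ln(1/\delta)$.

For a larger gain, take a program that observes $n$ fair coins to be heads and then returns a fresh fair coin. Its profile has $\Gamma(\varepsilon)\ge2^{n-1}\varepsilon^{-2}$ by Lemma 1, but $\Sigma=1/2$ for every $n$.

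## 7 Conclusion

**Sharp bounds (Section 4)** The interval (4) extracts everything that the quantities $a_j,\ell_j,b_j$, $j\le t$, say about the semantics.

**Optimal simulation (Sections 5 and 6)** The profile determines the worst-case cost of certified inference, through $\Gamma$. Fixed-length traces can exceed this cost by a polynomial factor. For an individual program with $\mathrm E\sqrt\tau<\infty$, the asymptotic cost is determined by $\Sigma$.

**Future directions** Our results count transitions, and we report no experiments. The constants of Algorithm 1 are large. The enumeration in Algorithm 2 proves attainability, with no rate that is uniform over programs. A practical version would learn $W$ by regression and vectorize the runs as in [4]. Unbounded $f$ will need further assumptions, since sampling alone cannot certify the mean of an arbitrary unbounded variable [6].

## A Proofs

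### A.1 Theorem 1, Lemma 1 and Corollary 1

*Proof of Theorem 1.* We have $\mathrm w\le\mathrm w_t$, with equality almost surely when $\omega_t\in\mathsf T$. Hence $[S](f\mathrm w)\ge b_t$ and $Z\le a_t+\ell_t$, which gives the lower bound. Applied to $M-f$, the lower bound reads $M-\theta\ge(Ma_t-b_t)/(a_t+\ell_t)$. This is the upper bound.

The width of (4) tends to $M\lim_t\ell_t/Z$. By dominated convergence, $\lim_t\ell_t$ is the weight of the nonterminating traces.

For sharpness, fix $x\in[0,M]$. Add a step counter to the store, and use it in the guards to send every trace not terminated at time $t$ to $\mathsf{nil}$ at time $t+1$. Keep $f$ on the traces terminated by time $t$, and give the others the value $x$. The quantities up to time $t$ are unchanged, and the semantics becomes $(b_t+x\ell_t)/(a_t+\ell_t)$. ∎

*Proof of Lemma 1.* Write $\bar x_i:=\sum_{j<i}x_j$. Since $q$ is nonincreasing,

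$$\sum_{j<t}\frac{x_jg_j}{q_j}=\sum_{i=2}^t\frac{y_{i-1}-y_i}{\bar x_i}\sum_{j<i}\frac{x_j}{q_j}\le Q_y(q).$$

Cauchy–Schwarz now gives $\Lambda_{x,y}^2\le C_x(q)Q_y(q)$.

The product $C_xQ_y$ is invariant under scaling of $q$, so for the second claim take $q_j=\sqrt{g_j}$. Then $C_x(q)=\Lambda_{x,y}$. With $g_t=0$,

$$Q_y(q)=\sum_{i=2}^t\bar x_i\frac{g_{i-1}-g_i}{\sqrt{g_{i-1}}}\le2\sum_{i=2}^t\bar x_i\big(\sqrt{g_{i-1}}-\sqrt{g_i}\big)=2\Lambda_{x,y}.\qquad∎$$

*Proof of Corollary 1.* We have $t:=t_\varepsilon\asymp\varepsilon^{-1/\nu}$ and $L_j\asymp j^{1-\nu}$ for $j\ge2$. Let $g_j$ be the bracket in Definition 3. For $j<t$ we have $g_j\le(\varepsilon+\bar p_j)/L_{j+1}=O(1/j)$.

Choose an integer $k$ such that $\bar p_{kj}\le\bar p_j/2$ for all $j$. If $kj\le t$, then $g_j\ge\bar p_j/(2L_{kj})$. Otherwise $g_j\ge\varepsilon/L_t\asymp1/t$. In both cases $g_j\asymp1/j$. Thus $\Lambda(t,\varepsilon)\asymp\sum_{j<t}j^{-\nu-1/2}$, and the three cases follow. ∎

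### A.2 Theorem 2(a)

We need a version of the classical linear bounds for empirical distribution functions [17]. It holds at all times simultaneously, which is why learning the schedule costs no logarithmic factor.

**Lemma A.1.** Let $\tau_1,\dots,\tau_n$ be i.i.d. in $\mathbb N\cup\{\infty\}$. Put $F(j):=P(\tau_1>j)$ and $N_j:=\#\{i:\tau_i>j\}$. For $\lambda=400$, with probability at least $0.99$,

$$N_j\le\lambda nF(j)\quad\text{and}\quad nF(j)\le\lambda(N_j+1)\qquad\text{for all }j.$$

*Proof.* Realize the variables through independent uniforms, so that $\tau_i>j$ if and only if $U_i<F(j)$.

If the first inequality fails, then for some $k\ge1$ at least $k$ of the $U_i$ lie below $k/(\lambda n)$. For a given $k$, this has probability at most $\binom nk(k/\lambda n)^k\le(\mathrm e/\lambda)^k$.

If the second fails, then for some $k\ge1$ with $\lambda k<n$, fewer than $k$ of the $U_i$ lie below $\lambda k/n$. By Chernoff's bound, this has probability at most $\mathrm e^{-\lambda k/8}$. The sum of both bounds over $k$ is less than $0.01$. ∎

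We first analyze one copy in Algorithm 1. All $O(\cdot)$ constants in this subsection are universal.

**The pilot.** Take an infinite i.i.d. sequence of runs, and let $n$ be the index of the $r$-th surviving run. Define $\hat Z$ and $\hat\ell$ from the first $n$ runs, and $\tilde p$ from the surviving runs among them. The pilot halts exactly when these $n$ runs all stop, and it then returns these values.

The variable $nZ/r$ has mean 1 and variance at most $1/r$. So with probability at least $0.99$,

$$n_-:=\lceil r/2Z\rceil\le n\le\lfloor3r/2Z\rfloor=:n_+.$$

Apply Lemma A.1 to the first $n_-$ runs, to the first $n_+$ runs, and to the first $r$ surviving runs. The stopping times in the last group are i.i.d. with tail $\bar p$. Since $n_+\le3n_-$, there is an event $\mathcal G$ of probability at least $0.96$ on which, for all $j$,

$$\tfrac23Z\le\hat Z\le2Z,\qquad\hat\ell_j\le3\lambda\ell_j,\qquad\ell_j\le3\lambda(\hat\ell_j+1/n),\qquad\tilde p_j\le\lambda\bar p_j,\qquad\bar p_j\le\lambda(\tilde p_j+\varepsilon).\tag{6}$$

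**Correctness.** Condition on an outcome in $\mathcal G$ for which the pilot halts. As $\hat\ell_{\hat t}=0$, (6) gives

$$\ell_{\hat t}\le3\lambda/n\le6\lambda Z/r\le\varepsilon Z/8.$$

Let $\bar a$ and $\bar b$ be the averages, over the $N$ runs of step 3, of the weight and of $f$ times the weight. Runs not seen to be accepted count as 0. The means of $\bar a$ and $\bar b$ are $a_{\hat t}$ and $b_{\hat t}$. By (5) and (6), each summand has second moment at most

$$Z\sum_{i=2}^{\hat t}\frac{p_i}{q_{i-1}}\le Z\sum_{j<\hat t}\bar p_j\Big(\frac1{q_j}-\frac1{q_{j-1}}\Big)\le\lambda Z\,Q_{\hat y}(q).$$

By Chebyshev's inequality and the choice of $N$, each average is within $\varepsilon Z/8$ of its mean with probability at least $0.99$.

Both $Z-a_{\hat t}$ and $\theta Z-b_{\hat t}$ lie in $[0,\ell_{\hat t}]$. So with probability at least $0.98$, both $|\bar a-Z|$ and $|\bar b-\theta Z|$ are at most $\varepsilon Z/4$. Then

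$$|\bar b/\bar a-\theta|\le\frac{\varepsilon/2}{1-\varepsilon/4}\le\varepsilon.$$

Hence a copy outputs a wrong value with probability at most $0.06$.

**Cost.** Put $c':=250\lambda^2$, $\varepsilon':=\varepsilon/c'$ and $t':=t_{\varepsilon'}$. We may assume $t'<\infty$. Since $r\le49\lambda/\varepsilon$, on $\mathcal G$ we have

$$\hat\ell_{t'}\le3\lambda\varepsilon'Z<2Z/(3r)\le1/n.$$

Thus $\hat\ell_{t'}=0$, and the pilot halts with $\hat t\le t'$.

Write $\hat\Lambda:=\Lambda_{\hat\ell,\hat y}$ and $\hat L:=\sum_{j<\hat t}\hat\ell_j$. The numbers $g_j$ of Lemma 1 for $(\hat\ell,\hat y)$ are at least $\varepsilon/\hat L$, so $\hat\Lambda^2\ge\varepsilon\hat L$. The pilot therefore makes $n\hat L=O(\hat\Lambda^2/(\varepsilon^2Z))$ calls.

For $j<\hat t$ we have $\hat\ell_j\ge1/n$, and so $\ell_j\le6\lambda\hat\ell_j$. Also $Q_{\hat y}(q)\ge\hat y_1\ge1$, so rounding $N$ up at most doubles it. By Lemma 1, the conditional expected number of calls in step 3 is

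$$N\,C_\ell(q)=O\Big(\frac{Q_{\hat y}(q)\,C_{\hat\ell}(q)}{\varepsilon^2Z}\Big)=O\Big(\frac{\hat\Lambda^2}{\varepsilon^2Z}\Big).$$

It remains to compare $\hat\Lambda$ with the true profile. Put $y_j:=\varepsilon'+\bar p_j-\bar p_{t'}$ for $j<t'$, so that $\Lambda_{\ell,y}=\Lambda(t',\varepsilon')$. As $\bar p_{t'}\le\varepsilon'$, we have $y_j\ge\max(\varepsilon',\bar p_j)$. By (6), $\hat y_j\le(\lambda+c')y_j$.

Let $q^*$ be the schedule of Lemma 1 for $(\ell,y)$, and let $q'$ be its restriction to $j<\hat t$. By Lemma 1 and the last expression in (5),

$$\hat\Lambda^2\le C_{\hat\ell}(q')\,Q_{\hat y}(q')\le3\lambda(\lambda+c')\,C_\ell(q^*)\,Q_y(q^*)=O\big(\Lambda(t',\varepsilon')^2\big).$$

By Markov's inequality, a copy finishes within $B_0=O(\Gamma(\varepsilon'))$ calls with probability at least $0.9$.

**Amplification.** If the median is wrong, at least $3K/8$ copies have output a wrong value. If the algorithm makes more than $KB_0$ calls, fewer than $3K/4$ copies have finished within $B_0$ calls. By Hoeffding's inequality, each of these events has probability at most $\mathrm e^{-0.045K}\le\delta$. ∎

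### A.3 Theorem 2(b)

The hard program spreads the moment at which its output is decided over the whole execution. As a result, there is no small group of states on which an algorithm can concentrate its calls.

**The program.** Given the profile, let $s_i:=Zp_i$ be the mass accepted at time $i$. Let $k_i:=\ell_{i-1}-\ell_i-s_i\ge0$ be the mass killed at time $i$. Recall that $s_2=0$.

Put $\ell'_1:=\ell_1+\ell_2$ and $\ell'_j:=\ell_{j+1}$ for $j\ge2$. Then $\sum_{j\le i-2}\ell'_j=L_i$ for $i\ge3$. For $1\le j\le i-2$, define

$$m_{j,i}:=\frac{s_i}2\Big(1_{j=i-2}+\frac{\ell'_j}{L_i}\Big),$$

and let $m_{j,i}:=0$ otherwise. Thus $\sum_jm_{j,i}=s_i$. Put

$$m_j:=\sum_im_{j,i},\qquad u_j:=\ell_j-\sum_{j'<j<i}m_{j',i}.$$

Then $u_1=1$ and $u_{j+1}=u_j-k_{j+1}-m_j$. For each $i\ge j+2$, the sum defining $u_j$ omits $m_{i-2,i}\ge s_i/2$. Moreover, $\sum_{i\ge j+2}s_i\le\ell_{j+1}\le\ell_j-s_{j+1}$. Hence

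$$u_j\ge\ell_j-s_{j+1}-\tfrac12\ell_{j+1}\ge\tfrac12\ell_{j+1}.\tag{7}$$

Together with $u_1=1$, this gives $u_j\ge\ell'_j/2$ for all $j$.

The program has an *undecided* state $o_j$ for each time $j$, and starts in $o_1$. If $u_j>0$, then from $o_j$ it does one of the following:

- with probability $k_{j+1}/u_j$, it moves to a state of score 0;
- with probability $m_{j,i}/u_j$, it *commits* to the deadline $i$ and to an output chosen by a fair coin;
- with probability $u_{j+1}/u_j$, it moves to $o_{j+1}$.

A committed run keeps score 1 and terminates at its deadline with the chosen output.

This is a PPG with one checkpoint besides $\mathsf{nil}$. The store holds a clock (equal to $j-1$ at time $j$), a deadline (0 while undecided), an output, and a flag that sets the score to 0. The exit guard is "deadline $=$ clock $+\,2$". On all stores not covered above, the loop only increments the clock. The function $f$ is the lifting of the indicator that the output is 1.

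By induction, a run is in $o_j$ at time $j$ with probability $u_j$. So the live mass at time $j$ is $\ell_j$ and the mass accepted at time $i$ is $s_i$, as required. Let $\theta$ now denote the semantics of this instance. Since the coin is fair, $\theta\le1/2$.

**An alternative program.** Put $\varepsilon_1:=50\varepsilon$. Since $\ell_2\ge Z$, we have $t_{\varepsilon_1}\ge3$. Fix a finite $t$ with $3\le t\le t_{\varepsilon_1}$, and let $j$ range over $1,\dots,t-2$. By (7), $u_j>\varepsilon_1Z/2$.

Let $\mu_j:=m_j/(2u_j)$ be the probability of committing to output 1 from $o_j$. By continuity, there is $\beta>0$ such that

$$\pi_j:=\max\big(\beta,\sqrt{\beta\mu_j}\big)\qquad\text{satisfy}\qquad\sum_ju_j\pi_j=\varepsilon_1Z/4.\tag{8}$$

In particular, $\sum_j\pi_j\le1/2$.

The alternative program differs only in the parametric measure of the loop. With probability $\pi_j$, it *diverts* a run in $o_j$, drawing the next state from $\kappa(o_j)$ conditioned on committing to output 1. If $\mu_j=0$, a diverted run commits to output 1 and deadline $j+2$. We write $P',Z',\theta'$ for the alternative.

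**The semantics differ.** The probability of a diversion is

$$\Delta=\sum_ju_j\pi_j\prod_{i<j}(1-\pi_i)\ge\varepsilon_1Z/8.$$

Couple the two programs so that their runs agree unless a diversion occurs. Consider the payoff $(f-\theta)1_{\text{surviving}}$, which has mean 0 in the original program. A diverted run has payoff $1-\theta$. The original continuation from $o_j$ has mean payoff at most $1/2-\theta$. Thus $Z'(\theta'-\theta)\ge\Delta/2$, while $Z\le Z'\le Z+\Delta$. It follows that

$$\theta'-\theta\ge\frac\Delta{2(Z+\Delta)}\ge\frac{\varepsilon_1}{18}>2\varepsilon.$$

**Each call reveals little.** The two kernels agree outside the states $o_j$. At $o_j$, their divergence is that between Bernoulli laws with parameters $\mu_j$ and $\mu'_j=\mu_j+\pi_j(1-\mu_j)\ge\max(\mu_j,\pi_j)$. It is at most

$$\frac{(\mu'_j-\mu_j)^2}{\mu'_j(1-\mu'_j)}=\frac{\pi_j^2(1-\mu_j)}{\mu'_j(1-\pi_j)}\le\frac{2\pi_j^2}{\max(\mu_j,\pi_j)}\le2\beta.$$

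To bound $\beta$, put $\gamma_j:=\sum_{i\ge j+2}p_i/L_i$ and $\Lambda':=\sum_j\ell'_j\sqrt{\gamma_j}$. We have $m_j\ge Z\ell'_j\gamma_j/2$ and $u_j\ge\ell'_j/2$. So (8) gives both

$$\varepsilon_1Z/4\ge\beta L_t/2\qquad\text{and}\qquad\varepsilon_1Z/4\ge\sum_j\sqrt{\beta u_jm_j/2}\ge\sqrt{\beta Z/8}\;\Lambda'.$$

Since $p_2=0$, we also have $\Lambda(t,\varepsilon_1)\le\sqrt{\varepsilon_1L_t}+\Lambda'$. Therefore

$$\beta\,\Lambda(t,\varepsilon_1)^2\le2\beta\varepsilon_1L_t+2\beta\Lambda'^2\le2\varepsilon_1^2Z.\tag{9}$$

**Conclusion.** Suppose a sound algorithm has finite cost $B$ on the original program. Let $E$ be the event that it returns, within $B$ calls, a value within $\varepsilon$ of $\theta$. Then $P(E)\ge1-2\delta\ge0.8$. Soundness on the alternative gives $P'(E)\le\delta$. By (3),

$$2\beta B\ge0.8\ln(1/\delta)-\ln2\ge\tfrac13\ln(1/\delta).$$

With (9), this yields

$$B\ge\frac{\Lambda(t,\varepsilon_1)^2}{12\,\varepsilon_1^2Z}\ln(1/\delta).$$

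If $t_{\varepsilon_1}$ is finite, take $t=t_{\varepsilon_1}$. Otherwise $\Lambda(t,\varepsilon_1)^2\ge\varepsilon_1L_t\to\infty$ as $t\to\infty$, so no finite $B$ is possible. ∎

### A.4 Theorem 3(a)

We may assume $\Sigma>0$. Fix $0<s<\Sigma$. By monotone convergence, there is $\sigma_0>0$ such that the set $D:=\{\sigma>\sigma_0\}$ satisfies

$$\sum_j\mathrm E\big[1_{\tau>j}\,(\sigma1_D)(X_j)\big]>sZ.\tag{10}$$

Let $\psi(x,y):=(\mathrm{sc}(y)V(y)-V(x))/\sigma(x)$ for $x\in D$, and $\psi(x,y):=0$ otherwise. Then $|\psi|\le2/\sigma_0$. Under $\kappa(x)$, the function $\psi(x,\cdot)$ has mean 0 and second moment at most 1. For small $\eta\ge0$, define

$$\kappa_\eta(x)(dy):=(1+\eta\psi(x,y))\,\kappa(x)(dy).$$

This only reweights the parametric measures, so it defines a PPG on the same graph. We mark its quantities with the subscript $\eta$.

**The change in the semantics.** Let $M_j:=V(X_j)$ if the run has not been killed by time $j$, and $M_j:=0$ otherwise. Under $\kappa_\eta$, the conditional mean of $M_{j+1}-M_j$ is $\eta\,1_{\tau>j}(\sigma1_D)(X_j)$. As $M_1=0$,

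$$\mathrm E_\eta M_t=\eta\sum_{j<t}\mathrm E_\eta\big[1_{\tau>j}\,(\sigma1_D)(X_j)\big].\tag{11}$$

The left side is at most 1. So for $\eta>0$, the run almost surely visits $D$ only finitely often while live.

We claim that $M_t\to(f-\theta)1_{\text{surviving}}$ almost surely under $\kappa_\eta$. Consider the run that uses $\kappa_\eta$ before time $k$ and $\kappa$ from then on. For this run and $t\ge k$, $M_t$ is the conditional expectation of that payoff given the past. The convergence then holds by Lévy's upward theorem. If we ignore what happens after killing, this run and the $\kappa_\eta$-run have the same law on the event that there is no live visit to $D$ from time $k$ on. These events increase to a set of probability 1, which proves the claim.

Letting $t\to\infty$ in (11) gives

$$\mathrm E_\eta\big[(f-\theta)1_{\text{surviving}}\big]=\eta\sum_j\mathrm E_\eta\big[1_{\tau>j}\,(\sigma1_D)(X_j)\big].$$

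As $\eta\to0$, the law of each finite prefix converges in total variation. By Fatou's lemma and (10), the last sum has lower limit greater than $sZ$. In particular, $Z_\eta>0$ for small $\eta$, and the left side equals $Z_\eta(\theta_\eta-\theta)$.

Moreover, $\limsup_{\eta\to0}Z_\eta\le a_t+\ell_t$ for each $t$, and hence $\limsup_{\eta\to0}Z_\eta\le Z$. Thus $\theta_\eta-\theta>s\eta$ for all small $\eta>0$. Take $\eta:=2\varepsilon/s$, so that $\theta_\eta-\theta>2\varepsilon$.

**The testing argument.** Let $B<\infty$ be the cost of a sound algorithm on the given instance, and define $E$ as in Section A.3. Let $P_z$ be the joint law of the internal randomness and the first $B$ replies under $\kappa_z$, padding with dummy calls if necessary. Then $P_0(E^c)\le2\delta$ and $P_\eta(E)\le\delta$.

One of $E$ and $E^c$ has probability at least $1/2$ under $P_{\eta/2}$. So there are an event $E'$ and $z\in\{0,\eta\}$ with $P_{\eta/2}(E')\ge1/2$ and $P_z(E')\le2\delta$.

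Fix $\rho>0$. At any state, $d\kappa_{\eta/2}/d\kappa_z=1+\chi$, where

$$\chi=\frac{(\eta/2-z)\,\psi}{1+z\psi}.$$

Uniformly in the state, $|\chi|=O(\eta)$. Under $\kappa_z$, the variable $\chi$ has mean 0 and second moment at most $(1+O(\eta))\eta^2/4$. By Taylor's formula,

$$\mathrm E_{\kappa_z}(1+\chi)^{1+\rho}\le\exp\big(\rho(1+\rho)(1+O(\eta))\,\eta^2/8\big).$$

This bound multiplies over the $B$ calls by successive conditioning. Hölder's inequality then gives

$$\tfrac12\le P_{\eta/2}(E')\le\exp\big(B\rho(1+O(\eta))\,\eta^2/8\big)\,(2\delta)^{\rho/(1+\rho)}.$$

Substituting $\eta=2\varepsilon/s$, we obtain

$$\liminf_{\varepsilon\to0}\varepsilon^2B\ \ge\ 2s^2\Big(\frac{\ln(1/(2\delta))}{1+\rho}-\frac{\ln2}\rho\Big).$$

Divide by $\ln(1/\delta)$, and let $\delta\to0$, then $\rho\to0$, then $s\uparrow\Sigma$. ∎

### A.5 Theorem 3(b)

**The mean of a replicate.** For $j<H$,

$$\mathrm E[1_{\tau>j}\bar W_j]=\mathrm E[1_{\tau>j+1}W(X_{j+1})]+\mathrm E[R\,1_{\tau=j+1}].$$

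By telescoping, the head has mean $\mathrm E[R1_{\tau\le H}]+\mathrm E[1_{\tau>H}W(X_H)]$. The tail has mean $\mathrm E[R1_{H<\tau\le t}]-\mathrm E[1_{\tau>H}W(X_H)]$. So for every design,

$$\mathrm E\,\xi(d,\vartheta,t)=b_t-\vartheta a_t.\tag{12}$$

**Soundness.** The pilot halts with $\hat t\le j$ exactly when the first $r$ runs not killed by time $j$ are all accepted by time $j$. This has probability $(a_j/(a_j+\ell_j))^r$. Since $a_j\le Z\le a_j+\ell_j$ and $\ell$ is nonincreasing, for $x>0$ we get

$$P(\text{the pilot halts and }\ell_{\hat t}>xZ)\le(1+x)^{-r}\le\frac1{rx},\qquad P(\hat t>j)\le\frac{r\ell_j}Z.\tag{13}$$

In the second bound, $\hat t=\infty$ if the pilot does not halt.

As in Section A.2, define $\vartheta$ and $\hat Z$ through the first $r$ surviving runs. Then $\vartheta$ has mean $\theta$ and variance at most $1/(4r)$, and $Z/\hat Z$ has mean 1 and variance at most $1/r$. By Chebyshev's inequality and (13), outside an event of probability at most $9\delta/32$, a halting pilot satisfies

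$$|\vartheta-\theta|\le\sqrt{\delta\varepsilon},\qquad|Z/\hat Z-1|\le\sqrt{\delta\varepsilon},\qquad\ell_{\hat t}\le\delta\varepsilon Z.$$

For $t\ge\hat t$ we have $|Z(\theta-\vartheta)-(b_t-\vartheta a_t)|\le\ell_{\hat t}$. Hence

$$\Big|\theta-\vartheta-\frac{b_t-\vartheta a_t}{\hat Z}\Big|\le|\theta-\vartheta|\,\Big|1-\frac Z{\hat Z}\Big|+\frac{\ell_{\hat t}}{\hat Z}\le3\delta\varepsilon.$$

Given steps 1 and 2, inequality (2) fails with probability at most $\delta/2$. When it holds and the test in step 4 succeeds, (12) shows that the returned value is within $3\delta\varepsilon+(1-3\delta)\varepsilon=\varepsilon$ of $\theta$. Including the fallback to Algorithm 1, the error probability is at most $(9/32+1/2+1/5)\delta<\delta$.

**Cost for fixed $\delta$.** Assume $\mathrm E\sqrt\tau<\infty$. Then $c_0:=\sum_j\ell_j/\sqrt j$ is finite, $\ell_j=o(j^{-1/2})$ and $L_j=o(\sqrt j)$. Let $v_d$ and $c_d$ be the variance and the expected number of calls of the untruncated replicate $\xi(d,\theta,\infty)$. Put $e_H:=\mathrm E[\sqrt\tau\,1_{\tau>H}]$.

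Each tail run makes at most $c_0$ calls on average. Its contribution has second moment at most

$$2\,\mathrm E\big[1_{\tau>H}(1/q_{\tau-1}+1/q_{H-1})\big]\le4e_H.\tag{14}$$

So $v_d$ and $c_d$ are finite.

Let $\varepsilon\to0$, with all limits taken in probability. By (13) and the variance bounds above,

$$\varepsilon^2\hat t\to0,\qquad\ell_{\hat t}\to0,\qquad\vartheta\to\theta,\qquad\hat Z\to Z.$$

With probability tending to 1, the pilot uses at most $2r/Z$ runs, all of which stop by time $\lceil\varepsilon^{-2}\rceil$. That many runs, cut at that time, make $O(\varepsilon^{-1})L_{\lceil\varepsilon^{-2}\rceil}=o(\varepsilon^{-2})$ calls on average. So the pilot makes $o(\varepsilon^{-2})$ calls.

Build $\xi(d,\vartheta,t)$ and $\xi(d,\theta,\infty)$ from the same randomness. Given the pilot, their $L^2$ distance is at most

$$|\vartheta-\theta|\big(H+(\mathrm E\sqrt\tau)^{1/2}\big)+\mathrm E[\sqrt\tau\,1_{\tau>t}]^{1/2}.$$

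The $L^1$ distance between their numbers of calls is at most $k\sum_{j\ge t}\ell_j/\sqrt j$. Both distances tend to 0, because $\vartheta\to\theta$ and $\ell_t\to0$.

Only finitely many designs are involved, and the sample sizes tend to infinity. By the law of large numbers, the sample variances and mean numbers of calls in steps 2 and 3 converge to the corresponding $v_d$ and $c_d$. In particular, step 2 makes $O(1/\varepsilon)$ calls, and $N\asymp\varepsilon^{-2}$.

Since $A=o(1/\varepsilon)$, the second term in (2) is $o(\varepsilon)$. The first term is at most $\big(\sqrt{v_d/(v_d+\delta)}+o(1)\big)e$. So the test in step 4 succeeds with probability tending to 1, and

$$\limsup_{\varepsilon\to0}\varepsilon^2\,\mathrm{cost}(\varepsilon,\delta)\le\frac{2\ln(8/\delta)}{(1-3\delta)^2Z^2}\,\min_d\,(v_d+\delta)\,c_d,$$

where the minimum is over the first $\lceil1/\delta\rceil$ designs. Letting $\delta\to0$ bounds the double upper limit in the theorem by $2Z^{-2}\inf_dv_dc_d$, with the infimum over all designs. This is finite, so part (a) shows that $\Sigma<\infty$.

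**Near-optimal designs.** It remains to prove that $\inf_dv_dc_d\le(Z\Sigma)^2$. Fix $H\ge2$ and $\rho,\gamma>0$, and put $k:=\lceil\gamma\rho\rceil$. Consider first the ideal choices $W:=V$ and $J:=\max(1,\lceil\rho\sigma\rceil)$, with $\vartheta=\theta$.

Given the run, the terms $\bar W_j-V(X_j)$ are independent and centered, with variances $\sigma(X_j)^2/J(X_j)\le\sigma(X_j)/\rho$. So the head has variance at most $Z\Sigma/\rho$, and makes at most $\rho Z\Sigma+2H$ calls on average.

The ideal $W$ and $J$ are bounded Borel functions. With respect to the sum of the laws of $\omega_1,\dots,\omega_H$, they are almost everywhere limits of step functions with values in $[-1,1]$ and $\{1,\dots,\lceil\rho\rceil\}$ respectively. Build all the corresponding heads from one run and one pool of $\lceil\rho\rceil$ successors per step, counting only the successors used. The heads and their numbers of calls are uniformly bounded and converge almost surely. So their variances and expected numbers of calls converge as well.

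The tail bounds, including (14), hold for every $W$. Therefore

$$\inf_dv_dc_d\le\Big(Z\Sigma+\frac{4e_H}\gamma\Big)\Big(Z\Sigma+\gamma c_0+\frac{2H+c_0}\rho\Big).$$

Let $\rho\to\infty$, then $H\to\infty$, so that $e_H\to0$, and finally $\gamma\to0$. ∎
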